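# A One-Induction Proof of the Concave/Convex Structure of Zero-Sum POSG Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiggers, Oliehoek and Roijers showed that the value function of a finite zero-sum partially observable stochastic game (zs-POSG) is concave in one agent's marginal over histories and convex in the other's, and they identified the linear functions that envelop it. The complete proofs we know first establish a minimax theorem for multi-stage policies, and then connect it to the recursions that define the value function and the linear functions. We prove the full theorem by one backward induction whose step is a chain of four equalities. The concave/convex shape at the next stage justifies the only exchange of max and min needed at the current stage. The proof uses no mixtures of policies, no form of Kuhn's theorem and no best-response value functions. The minimax theorem for policies follows as a corollary.

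## 1 Introduction

Zero-sum POSGs model two opponents who act repeatedly on a hidden state, each with private observations. A planner can summarize the past by a *plan-time statistic*, the distribution of the two private histories. The main theorem of Wiggers, Oliehoek and Roijers [13, Theorem 2] describes how the value depends on this statistic, and it underlies later solvers [4, 5].

The theorem is harder than its single-agent analogue because it compares two orders of optimization. The value function alternates max and min, one stage at a time. The theorem expresses it as a single minimum over entire policies of agent 2, and also as a single maximum over entire policies of agent 1. Payoffs are not concave/convex in entire policies, so the usual minimax theorem does not apply to them directly. This passage is assumed in [13]. Later work justifies it by moving to mixed strategies and back [2, 4].

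In this paper we avoid that detour by strengthening the induction hypothesis. There are two contributions:

1. A proof of the full theorem that manipulates one stage at a time. It covers both envelope formulas, attainment of the optima, and histories of probability zero.
2. A derivation, from the theorem, of the minimax theorem for policies and the Bellman equation, which earlier proofs need as inputs.

The strengthening draws on the dual game of De Meyer [6]. The only outside result used is the one-shot minimax theorem, whose short proof is recalled in the appendix.

## 2 Background

This section fixes the definitions, which follow [13]. Earlier proofs are discussed in Section 6.

### 2.1 Zero-Sum One-Shot Games

**Minimax theorem** (see [12] or Appendix A). *Let $X,Y$ be nonempty compact convex subsets of Euclidean spaces. If $f:X\times Y\to\mathbb R$ is continuous, concave in $x$ and convex in $y$, then $\max_x\min_y f=\min_y\max_x f$.*

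### 2.2 Zero-Sum POSGs

A finite zs-POSG has a horizon $h$, a finite set of hidden states with a known initial distribution, and finite action and observation sets $\mathcal A_i,\mathcal O_i$ for agents $i=1,2$. Agent 1 maximizes the expected total reward and agent 2 minimizes it.

At stage $t$, agent $i$ knows its history $\theta_i\in\Theta_i^t=(\mathcal A_i\times\mathcal O_i)^t$. We write $\theta,a,o$ for joint histories, actions and observations, and $\theta ao=(\theta_1a_1o_1,\theta_2a_2o_2)$. The model enters only through the expected immediate reward $R(\theta,a)$ and the distribution $P(o\mid\theta,a)$ of the next joint observation. At joint histories that cannot occur, fix these arbitrarily.

A *decision rule* $\delta_i(a_i\mid\theta_i)$ assigns an action distribution to each history of one stage. A *partial policy* $\pi_i\in\Pi_i^t$ is a sequence of decision rules for stages $t,\dots,h-1$, so $\Pi_i^h$ contains only the empty sequence. Primes refer to stage $t+1$, as in $\pi_i=(\delta_i,\pi_i')$.

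A *statistic* is any $\sigma\in\Delta(\Theta_1^t\times\Theta_2^t)$. Under $\delta=(\delta_1,\delta_2)$ it yields a reward and a next statistic:

$$
\begin{aligned}
R(\sigma,\delta)&=\sum_{\theta,a}\sigma(\theta)\,\delta_1(a_1\mid\theta_1)\,\delta_2(a_2\mid\theta_2)\,R(\theta,a),\\
U(\sigma,\delta)(\theta ao)&=\sigma(\theta)\,\delta_1(a_1\mid\theta_1)\,\delta_2(a_2\mid\theta_2)\,P(o\mid\theta,a).
\end{aligned}\tag{1}
$$

**Definition 1.** The **value function** is given by $V_h^*=0$ and

$$
V_t^*(\sigma)=\max_{\delta_1}\min_{\delta_2}Q_t^*(\sigma,\delta),\qquad
Q_t^*(\sigma,\delta)=R(\sigma,\delta)+V_{t+1}^*(U(\sigma,\delta)).\tag{2}
$$

Optimizing over a fixed compact set preserves continuity. Hence every $V_t^*$ is continuous, and the optima in (2) exist.

### 2.3 Marginals, Conditionals and Value Vectors

Every statistic can be written $\sigma=mc$, meaning $\sigma(\theta)=m(\theta_1)\,c(\theta_2\mid\theta_1)$. Here $m\in\Delta(\Theta_1^t)$ is agent 1's *marginal*. The stochastic matrix $c$ is a *conditional* for agent 1, and its rows are arbitrary where $m$ vanishes.

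Given $c$ and $\delta_2$, define the next conditional by normalizing rows:

$$
c'(\theta_2a_2o_2\mid\theta_1a_1o_1)\ \propto\ c(\theta_2\mid\theta_1)\,\delta_2(a_2\mid\theta_2)\,P(o\mid\theta,a).\tag{3}
$$

If a row on the right vanishes, take that row of $c'$ to be uniform. Such rows receive weight zero in the next definition.

**Definition 2.** Agent 1's **value vector** $\nu_{[c,\pi_2]}$ is zero at stage $h$. At earlier stages, $\nu_{[c,\pi_2]}(\theta_1)=\max_{a_1}q_{[c,\pi_2]}(\theta_1,a_1)$, where

$$
q_{[c,\pi_2]}(\theta_1,a_1)=\sum_{\theta_2,a_2}c(\theta_2\mid\theta_1)\,\delta_2(a_2\mid\theta_2)\Big[R(\theta,a)+\sum_oP(o\mid\theta,a)\,\nu_{[c',\pi_2']}(\theta_1a_1o_1)\Big].\tag{4}
$$

Marginals, conditionals and value vectors $\nu_{[c,\pi_1]}$ for agent 2 are defined by exchanging the agents and replacing max by min.

## 3 Structure in a Single Stage

Fix $t<h$ and a conditional $c$ for agent 1. We merge this agent's marginal and decision rule into one variable $z\in\Delta(\Theta_1^t\times\mathcal A_1)$. Let $\bar z$ be the marginal of $z$ on $\Theta_1^t$. The distributions with $\bar z=m$ are exactly the products $z(\theta_1,a_1)=m(\theta_1)\delta_1(a_1\mid\theta_1)$.

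In this variable, the reward and next statistic (1) at $\sigma=mc$ become

$$
\begin{aligned}
\rho(z,\delta_2)&=\sum_{\theta,a}z(\theta_1,a_1)\,c(\theta_2\mid\theta_1)\,\delta_2(a_2\mid\theta_2)\,R(\theta,a),\\
\tau(z,\delta_2)(\theta ao)&=z(\theta_1,a_1)\,c(\theta_2\mid\theta_1)\,\delta_2(a_2\mid\theta_2)\,P(o\mid\theta,a).
\end{aligned}\tag{5}
$$

Both are bilinear in $(z,\delta_2)$, and so are the two marginals of $\tau$. Write $m'(z,\delta_2)$ for agent 1's marginal of $\tau(z,\delta_2)$.

**Lemma 1.**

*(a) For fixed $\delta_2$, all the statistics $\tau(z,\delta_2)$ have $c'$ as a conditional for agent 1. For fixed $z$, they have a common conditional for agent 2.*

*(b) For every $m$ and every $\pi_2=(\delta_2,\pi_2')$,*

$$
\max_{z:\ \bar z=m}\big[\rho(z,\delta_2)+m'(z,\delta_2)\cdot\nu_{[c',\pi_2']}\big]=m\cdot\nu_{[c,\pi_2]}.
$$

*Proof.* (a) View $\tau$ as a matrix with rows $\theta_1a_1o_1$ and columns $\theta_2a_2o_2$. The factor $z$ only scales rows, so each row is a nonnegative multiple of the same row of $c'$. The factor $\delta_2$ only scales columns, so each column is a nonnegative multiple of a distribution that does not depend on $\delta_2$.

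(b) By (4) and (5), the bracket equals $z\cdot q_{[c,\pi_2]}$. This is largest when each mass $m(\theta_1)$ is placed on an action maximizing $q_{[c,\pi_2]}(\theta_1,\cdot)$. ∎

## 4 Structure in zs-POSG Value

**Theorem 1** (Wiggers, Oliehoek and Roijers). *At every stage $t$, for all marginals $m_i$ and conditionals $c_i$ for agent $i$,*

1. $\displaystyle V_t^*(m_1c_1)=\min_{\pi_2\in\Pi_2^t}\ m_1\cdot\nu_{[c_1,\pi_2]}$,
2. $\displaystyle V_t^*(m_2c_2)=\max_{\pi_1\in\Pi_1^t}\ m_2\cdot\nu_{[c_2,\pi_1]}$.

*In particular, $V_t^*$ is concave in $m_1$ for fixed $c_1$, and convex in $m_2$ for fixed $c_2$.*

A direct induction meets one obstacle. The policy that item 1 supplies at stage $t+1$ depends on the next marginal, and hence on $\delta_1$, which agent 2 does not observe. We therefore ask for one policy that answers a whole convex set of marginals, each paired with a number $r$ that records the reward collected so far.

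*Proof.* We show by backward induction that, for every conditional $c$ for agent 1 and every nonempty compact convex set $K\subseteq\Delta(\Theta_1^t)\times\mathbb R$,

$$
\max_{(m,r)\in K}\big[r+V_t^*(mc)\big]=\min_{\pi_2\in\Pi_2^t}\ \max_{(m,r)\in K}\big[r+m\cdot\nu_{[c,\pi_2]}\big],\tag{6}
$$

with the minimum attained. The hypothesis also includes the mirror image of (6), in which the agents are exchanged and so are max and min. Taking $K=\{(m,0)\}$ in these two statements gives the theorem at stage $t$.

At $t=h$ both statements hold because $V_h^*$ and $\nu$ vanish. Assume them at $t+1$, and put

$$
X=\{(z,r):(\bar z,r)\in K\},\qquad f(z,r;\delta_2)=r+\rho(z,\delta_2)+V_{t+1}^*(\tau(z,\delta_2)).
$$

The set $X$ is nonempty, compact and convex, and $f$ is continuous. By Lemma 1(a), bilinearity and the theorem at stage $t+1$, the function $f$ is concave in $(z,r)$ and convex in $\delta_2$. Abbreviating $\rho=\rho(z,\delta_2)$ and $m'=m'(z,\delta_2)$, we obtain

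$$
\begin{aligned}
\max_{K}\big[r+V_t^*(mc)\big]
&=\max_{X}\ \min_{\delta_2}\ f(z,r;\delta_2) &&\text{by (2)}\\
&=\min_{\delta_2}\ \max_{X}\ \big[r+\rho+V_{t+1}^*(m'c')\big] &&\text{by minimax}\\
&=\min_{\delta_2}\ \min_{\pi_2'}\ \max_{X}\ \big[r+\rho+m'\cdot\nu_{[c',\pi_2']}\big] &&\text{by (6) at }t+1\\
&=\min_{\pi_2}\ \max_{K}\ \big[r+m\cdot\nu_{[c,\pi_2]}\big] &&\text{by Lemma 1(b).}
\end{aligned}
$$

In the third line, (6) is applied for each fixed $\delta_2$ to $c'$ and $K'=\{(m',r+\rho):(z,r)\in X\}$. This set is a linear image of $X$, so it is nonempty, compact and convex. The minimum over $\delta_2$ is attained by continuity in the second line, and the minimum over $\pi_2'$ by the hypothesis. This proves (6).

For $K=\{(m,0)\}$, the second line says that at every statistic $\sigma=mc$,

$$
V_t^*(\sigma)=\min_{\delta_2}\max_{\delta_1}Q_t^*(\sigma,\delta).\tag{7}
$$

This is the mirror image of (2). The same four lines with the roles exchanged, starting from (7), therefore prove the mirror image of (6). ∎

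## 5 Equivalent Forms of the Value Function

The proof is complete. We now check that it also covers the two other ways in which $V_t^*$ has been presented.

In [13], the recursion is written history by history. Averaged over $\sigma$, it is (2) with $V_{t+1}^*(\sigma')$ replaced by $Q_{t+1}^*(\sigma',\delta^*)$, where $\sigma'=U(\sigma,\delta)$ and $\delta^*$ pairs a maxmin rule with a minmax rule. This number lies between the maxmin and minmax of $Q_{t+1}^*(\sigma',\cdot)$, and by (2) and (7) both equal $V_{t+1}^*(\sigma')$. The two recursions therefore agree, stage by stage from the last.

In [4], $V_t^*$ is defined through entire policies. Let $J_t(\sigma,\pi_1,\pi_2)$ be the expected total reward from stage $t$ on.

**Corollary 1.** $\displaystyle V_t^*(\sigma)=\min_{\pi_2}\max_{\pi_1}J_t(\sigma,\pi_1,\pi_2)=\max_{\pi_1}\min_{\pi_2}J_t(\sigma,\pi_1,\pi_2).$

*Proof.* We have $J_h=0$ and $J_t(\sigma,\pi_1,\pi_2)=R(\sigma,\delta)+J_{t+1}(U(\sigma,\delta),\pi_1',\pi_2')$. Maximize first over $\pi_1'$ and then over $\delta_1$. By backward induction, Lemma 1 gives

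$$
\max_{\pi_1}J_t(mc,\pi_1,\pi_2)=m\cdot\nu_{[c,\pi_2]}.
$$

Substitute this identity and its mirror image into Theorem 1. ∎

Thus the game started at any statistic has a value in stochastic policies, and this value obeys the Bellman equation (2).

## 6 Related Work

**Earlier proofs.** Wiggers et al. [13] treat the last stage as a family of Bayesian games and show by induction that best-response values are linear in the marginal. They conclude using the identity in Corollary 1, which they state without proof. Brown et al. [1, Appendix F] use the same minimum-of-linear-functions argument for public belief states.

The shortest earlier argument we know is the sketch of Delage et al. [4, Theorem 2.5]. It starts from the identity in Corollary 1 and optimizes agent 1's response separately at each history. That step takes three lines. To yield Theorem 1 as stated, it needs three further results:

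1. The minimax theorem for multi-stage policies [4, Theorem 3.1]. This is proved using mixed strategies compatible with the statistic and an extension of Kuhn's theorem [11]; see also [2].
2. The Bellman equation [4, Theorem 3.2], which identifies the resulting value with (2).
3. Dynamic programming for the best-response problem, which identifies the resulting vectors with (4).

The sequence form [10] can replace the mixed strategies in the first result, but it still requires linearizing entire policies. Recent treatments [7, 8] also obtain the value through Kuhn's theorem.

In the present proof, the first two results are consequences, and only the one-stage identity of Lemma 1(b) remains of the third. No stronger tool replaces them: the one-shot minimax theorem we use is already background material in [13].

**Borrowed ideas.** The observation that $c'$ does not depend on $\delta_1$, and the calculation behind Lemma 1(b), appear in the appendix of [13]. Delage, Buffet and Dibangoye [5, Lemma 1] deduce from the finished theorem that $Q_t^*$ is concave/convex in the decision rules. We use that implication inside the induction.

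Letting one agent choose its own marginal at a price is the idea of De Meyer's dual game [6], which corresponds to $K=\{(m,-m\cdot\alpha):m\in\Delta(\Theta_1^t)\}$ for a fixed vector $\alpha$. Merging the marginal with the decision rule and then exchanging max and min is the standard route to recursive formulas for that game. Gensbittel and Oliu-Barton [3] give such a formula for repeated games with dependent types. The left side of (6) also occurs, for sets of reachable statistics, as the value of the "focal planner" of Escudie et al. [7, Theorem 3].

Our contribution is the use of (6), for arbitrary compact convex $K$, as an induction hypothesis that supplies its own concavity and convexity. No prior knowledge that the multi-stage game has a value is then needed.

## 7 Conclusions and Future Work

The concave/convex structure of the zs-POSG value function, including both envelope formulas, follows from a single induction. Identity (6) at one stage gives the shape of the value function there, and that shape permits the exchange of max and min that gives (6) one stage earlier.

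The proof also constructs an optimal policy forwards: choose $\delta_2$ in the second line of the chain, replace $(c,K)$ by $(c',K')$, and repeat. Whether the sets $K$ can be approximated compactly enough to make this useful for planning is left for future work.

## A Appendix

*Proof of the minimax theorem.* The argument is classical; see Karlin [9]. The inequality $\max\min\le\min\max$ always holds, so we prove the reverse.

Suppose first that $f$ is strictly convex in $y$. Then $f(x,\cdot)$ has a unique minimizer $y(x)$, which is continuous in $x$ by compactness and uniqueness. Let $x^*$ attain $v=\max_x\min_yf$. For $x\in X$ and $0<\varepsilon<1$, put $x_\varepsilon=(1-\varepsilon)x^*+\varepsilon x$ and $y_\varepsilon=y(x_\varepsilon)$. Concavity gives

$$
v\ \ge\ f(x_\varepsilon,y_\varepsilon)\ \ge\ (1-\varepsilon)f(x^*,y_\varepsilon)+\varepsilon f(x,y_\varepsilon)\ \ge\ (1-\varepsilon)v+\varepsilon f(x,y_\varepsilon).
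$$

Hence $f(x,y_\varepsilon)\le v$. Letting $\varepsilon\to0$ gives $f(x,y(x^*))\le v$ for every $x$, so $\min_y\max_xf\le v$.

For general $f$, apply this to $f+\eta\|y\|^2$, which converges uniformly to $f$ as $\eta\downarrow0$. ∎
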